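**ON THE NUMBER OF DENOMINATORS IN DUAL PROBLEMS OF FRACTIONAL-CONVEX PROGRAMMING**

Claude

*Autonomous unpublished manuscript*

The dual problem that E. G. Gol'shtein (¹) constructs for fractional-convex programming contains, besides the Lagrange multiplier, a second multiplier $\mu$ that weights the numerators and denominators. This note determines, to within one, how far the dimension of $\mu$ can be lowered in the worst case for objectives of $n$ variables, when one representation of the objective must serve for all constraints. For a positive continuous objective on a convex body, with a Lipschitz concave numerator and a convex denominator, dimension $n+1$ is enough. For every $n\ge2$ we construct a minimum of finitely many linear-fractional functions for which dimension $n-1$ is not enough, even with arbitrary cones, auxiliary variables and a continuous increasing change of scale. The lower bound comes from a matrix completion problem. For finitely many linear ratios on a polytope, that problem gives the exact dimension near all but finitely many optimal values.

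**1.** Let $G\subset\mathbb R^n$ be a compact convex set with interior points, and let $f$ be continuous on $G$. All cones below are closed and convex, and an asterisk denotes the dual cone. Let $\Phi$ map $G$ into a Banach space $E_1$ and be concave relative to a cone $G_1$. We consider the problem

$$f(x)\to\sup,\qquad \Phi(x)\in G_1,\quad x\in G. \tag{1}$$

We assume throughout that the sets $R_\varepsilon=\{x:\operatorname{dist}(\Phi(x),G_1)<\varepsilon\}$, $\varepsilon>0$, are nonempty. The supremum of $f$ over the generalized plans of (¹) is then

$$v'=\lim_{\varepsilon\downarrow0}\ \sup_{x\in R_\varepsilon}f(x).$$

By a **form** of $f$ we mean a Banach space $E_2$, a cone $G_2\ne E_2$ in it, and maps $\Phi_1,\Phi_2:G\to E_2$ such that, for some $\rho>0$,

$$\mu(\Phi_2(x))\ge\rho|\mu|\quad(\mu\in G_2^*),\qquad f(x)=\inf_{\mu\in G_2^*\setminus\{0\}}\frac{\mu(\Phi_1(x))}{\mu(\Phi_2(x))}. \tag{2}$$

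The **dimension** of the form is $\dim E_2$. The scheme of (¹) assigns to a form the dual value

$$\tilde v=\inf_{\mu\in G_2^*\setminus\{0\},\ \lambda\in G_1^*}\ \sup_{x\in G}F(x,\mu,\lambda),\qquad F=\frac{\mu(\Phi_1(x))+\lambda(\Phi(x))}{\mu(\Phi_2(x))}. \tag{3}$$

We call the form **exact** if $\tilde v=v'$ for every constraint in (1). We call it **exact near** $t$ if this holds whenever $v'$ lies in some fixed neighbourhood of $t$. Denote the least dimensions of such forms by $r(f)$ and $r(f,t)$, respectively. Clearly $r(f,t)\le r(f)$.

A form is **fractional-convex** if $\Phi_1-s\Phi_2$ is concave for all $s$ in an open interval containing $f(G)$. This is so when both maps are affine. It is also so when $f>0$, $\Phi_1$ is concave and $\Phi_2$ is convex. (In the English text of (¹) the two curvature conditions on $\Phi_2$ appear interchanged.) Gol'shtein's generalized duality theorem says that fractional-convex forms are exact. In the definition of $r(f)$, however, the maps $\Phi_1,\Phi_2$ need have no convexity or continuity at all.

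This freedom takes care of auxiliary variables. An **extension** of $f$ is a representation

$$f(x)=\max\{g(x,z):(x,z)\in D\},\qquad x\in G,$$

with the maximum attained. Here $D\subset G\times Z$ is convex, $Z$ is any linear space, and $g$ has a form on $D$ for which $\Phi_1-s\Phi_2$ is concave for all $s$ in an open interval containing $f(G)$. The dimension of the extension is that of this form. We show in Section 4 that *every extension has dimension at least $r(f)$*.

**2.** We first give the upper bound.

**Theorem 1.** *Let $f>0$ have a form, in an arbitrary Banach space, in which $\Phi_1$ is concave and Lipschitz and $\Phi_2$ is convex. Then $r(f)\le n+1$, and $f$ has an extension of dimension $n+1$.*

For affine denominators the number $n+1$ is to be expected, since the affine functions make up a space of that dimension. The main result says that at most one further dimension can be saved in general. It already holds for objectives

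$$f(x)=\min_{1\le i\le N}\frac{a_i(x)}{b_i(x)},\qquad a_i,\ b_i\ \text{affine},\quad b_i>0\ \text{on }G. \tag{4}$$

After a constant is added, such objectives satisfy the hypotheses of Theorem 1. In what follows $\theta$ is an arbitrary continuous strictly increasing function on $\mathbb R$.

**Theorem 2.** *For every $n\ge2$ there is an objective (4) on a cube in $\mathbb R^n$, with $N\le n^2+2n$, such that $r(\theta\circ f,\theta(0))\ge n$ for every $\theta$. In particular, no function $\theta\circ f$ has an exact form or an extension of dimension less than $n$.*

Thus the largest value of $r(f)$ in the class of Theorem 1 is $n$ or $n+1$. We do not decide which.

The example of Theorem 2 uses special coefficients and one particular level of $f$. A somewhat weaker bound holds for almost all coefficients.

**Theorem 3.** *Let the coefficients of the $a_i$ and $b_i$ in (4) be algebraically independent over $\mathbb Q$. Suppose that at an interior point $q$ of $G$ the minimum is attained by exactly $k$ ratios, and that their gradients at $q$ are linearly independent. Put $m=r(\theta\circ f,\theta(f(q)))$. Then either $m\ge k$ or*

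$$(k-m)(n+1-m)\le k. \tag{5}$$

*In particular, $m>k-\sqrt k$, and $m\ge k$ if $n\ge2k-1$.*

The proofs of Theorems 2 and 3 use exactness only for problems (1) with a single linear inequality.

A fractional-convex problem with one ratio becomes a convex program under the substitution of Charnes and Cooper (²) and Schaible (³). The usual duals for several ratios, such as those in (⁴,⁵), have one weight for each ratio. Helly's theorem bounds the number of weights that need be nonzero in a given problem, but which weights these are depends on the constraints. Lower bounds for reformulations of fractional problems appear in (⁶). They concern the size of linear and semidefinite formulations of problems with one ratio. Here the size of the convex set $D$ is unrestricted, and only the denominators are counted.

**3.** For an objective (4) put

$$u_i^t=a_i-tb_i,\qquad C_t=\{x\in G:u_i^t(x)\ge0\ \text{for all } i\}=\{x\in G:f(x)\ge t\}.$$

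Let $G$ be a polytope. Consider matrices $X$ whose rows correspond to the ratios and whose columns correspond to the vertices $p$ of $C_t$. Let $\kappa(t)$ be the least rank of such a matrix with strictly positive entries satisfying

$$X_{ip}=b_i(p)\quad\text{whenever}\quad u_i^t(p)=0. \tag{6}$$

**Theorem 4.** *For an objective (4) on a polytope, $r(f,t)=\kappa(t)$ for all but finitely many $t\in(\min f,\max f)$.*

**Corollary.** *Let $n=2$ or $3$, and let $t$ be a level at which the equality of Theorem 4 holds. Suppose that at each vertex of $C_t$ exactly $n$ of the defining inequalities, including those of $G$, are active. Then $r(f,t)\le n$.*

Theorem 4 is modelled on the factorization theorem of Yannakakis (⁷), which expresses the size of a linear extension of a polytope through its slack matrix. In (6), entries are prescribed precisely where the slack matrix vanishes.

**4.** We turn to the proofs. The following lemma is the generalized duality theorem of (¹). It is stated there without proof, so we supply one. The domain may be any convex subset of a linear space.

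**Lemma 1.** *For every form, $\tilde v\ge v'$. If $s>v'$ and $\Phi_1-s\Phi_2$ is concave, then there are $\mu\in G_2^*\setminus\{0\}$ and $\lambda\in G_1^*$ such that*

$$\mu(\Phi_1(x)-s\Phi_2(x))+\lambda(\Phi(x))\le0\quad\text{for all }x. \tag{7}$$

**Proof.** On $R_\varepsilon$ we have $F\ge f-\varepsilon|\lambda|/(\rho|\mu|)$, which gives the first assertion.

For the second, choose $\varepsilon$ so that $f<s$ on $R_\varepsilon$. By (2), the cone $G_2$ has interior points. The convex set

$$\{(y_2,y_1):\ \Phi_1(x)-s\Phi_2(x)-y_2\in G_2,\ \ \Phi(x)-y_1\in G_1\ \text{ for some }x\}$$

does not meet $\operatorname{int}G_2\times\{|y_1|<\varepsilon\}$. Separation gives a nonzero pair $(\mu,\lambda)\in G_2^*\times G_1^*$ for which the left side of (7) is at most $-\varepsilon|\lambda|$. Evaluation at a point of $R_{\varepsilon/2}$ shows that $\mu\ne0$. ∎

Given an extension of $f$, choose a maximizer $z(x)$ for every $x$, and restrict $\Phi_1,\Phi_2$ to the points $(x,z(x))$. This is a form of $f$. The problems for $f$ and for $g$ have the same value $v'$, and inequality (7) for $g$ survives the restriction. The form is therefore exact, as asserted in Section 1.

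**Proof of Theorem 1.** Let $L$ be a Lipschitz constant of $\Phi_1$, and put

$$c=\rho\min f,\qquad C=\max|\Phi_1|+L\operatorname{diam}G.$$

Let $H$ be the compact convex set of affine functions $h$ with $c\le h\le C$ on $G$. Write $h(x)=\langle h,(1,x)\rangle$. We define a new form in $\mathbb R^{n+1}$. Its dual cone is generated by $H$, its numerator is $(1,x)$, and its denominator is $(1,x)/f(x)$. Conditions (2) hold.

Let $s>v'$, and take $\mu,\lambda$ from Lemma 1 for the original form, with $|\mu|=1$. Put $a=\mu(\Phi_1)$, $b=\mu(\Phi_2)$ and $w=sb-\lambda(\Phi)$. Then $w$ is convex and $c\le fb\le a\le w$. The function

$$\bar w(x)=\inf_{y\in G}\bigl(w(y)+L|x-y|\bigr)$$

is convex and $L$-Lipschitz, and $a\le\bar w\le w$ on $G$. Put $\sigma=\min_G(\bar w-a)\ge0$. Then $a\le\bar w-\sigma\le C$. An affine function $h$ lying between $a$ and $\bar w-\sigma$ thus belongs to $H$, and

$$h+\lambda(\Phi)\le sb\le sa/f\le sh/f .$$

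Hence the new form has $\tilde v\le s$, and it is exact.

To obtain an extension, keep the same cone and the numerator $(1,x)$, and take a new variable $z\in\mathbb R^{n+1}$ as denominator. Define $D$ by $x\in G$ and the following convex conditions:

a) $\langle h,z\rangle\ge c/\max f$ for all $h\in H$;

b) $\langle h,z\rangle\ge\mu(\Phi_2(x))$ whenever $h\in H$, $\mu\in G_2^*$, $|\mu|=1$ and $h\ge\mu(\Phi_1)$ on $G$.

The point $z=(1,x)/f(x)$ satisfies them and gives $g(x,z)=f(x)$. Conversely, fix $x$ and $\mu$. An affine function between $a=\mu(\Phi_1)$ and $a(x)+L|\cdot-x|$ belongs to $H$ and equals $a$ at $x$. By b), $g(x,z)\le\mu(\Phi_1(x))/\mu(\Phi_2(x))$ whenever $(x,z)\in D$. Taking the infimum over $\mu$ gives $g(x,z)\le f(x)$. ∎

**5.** All the lower bounds rest on the next lemma.

**Lemma 2.** *Let $f$ be given by (4), and let $\min f<t_0<\max f$. Let $p_j(t)$ be finitely many points of $G$ that depend continuously on $t$ near $t_0$ and satisfy $f(p_j(t))=t$. Let $P$ be a nonempty set of pairs $(i,j)$ such that $u_i^t(p_j(t))=0$ for all these $t$. If $\theta\circ f$ has a form of finite dimension $m$ that is exact near $\theta(t_0)$, then some matrix $X$ with positive entries and rank at most $m$ satisfies*

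$$X_{ij}=b_i(p_j(t_0)),\qquad (i,j)\in P.$$

**Proof.** We may discard the rows that do not occur in $P$, and restore them afterwards as copies of another row. All levels below lie in a small open interval about $t_0$. For $(i,j)\in P$,

$$u_i^t(p_j(t'))=(t'-t)\,b_i(p_j(t')). \tag{8}$$

Maximize $\theta\circ f$ under the constraint $u_i^t\le0$. For this problem $v'=\theta(t)$. By exactness and (2), there are unit vectors $\mu^{(l)}\in G_2^*$ and numbers $\lambda^{(l)}\ge0$ with

$$\bigl(\theta(f(x))-\theta(t)-1/l\bigr)\,\mu^{(l)}(\Phi_2(x))\le\lambda^{(l)}u_i^t(x),\qquad x\in G.$$

By (8), $u_i^t$ is negative somewhere on $G$, so the $\lambda^{(l)}$ are bounded. Pass to a convergent subsequence of the pairs. The limit of $\lambda^{(l)}$ is positive, as one sees at a maximum point of $f$. Dividing by it, we obtain $\mu_i(t)\in G_2^*\setminus\{0\}$ such that

$$\bigl(\theta(f(x))-\theta(t)\bigr)\,\mu_i(t)(\Phi_2(x))\le u_i^t(x),\qquad x\in G. \tag{9}$$

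Put $B_j(t)=\Phi_2(p_j(t))$ and $Y_{ij}(t)=\mu_i(t)(B_j(t))$. The matrix $Y(t)$ is positive and has rank at most $m$. For $t<t'$ and $(i,j)\in P$, relations (8) and (9) give

$$\frac{\mu_i(t)(B_j(t'))}{b_i(p_j(t'))}\le\frac{t'-t}{\theta(t')-\theta(t)}\le\frac{\mu_i(t')(B_j(t))}{b_i(p_j(t))}. \tag{10}$$

The graph of the map $t\mapsto((\mu_i(t))_i,(B_j(t))_j)$ lies in a finite-dimensional space, so it has at most countably many isolated points. At any other point we may pass to the limit in (10) along a sequence in the graph. Both outer terms tend to $Y_{ij}(t)/b_i(p_j(t))$, while the middle term does not depend on $(i,j)$. Thus, for all but countably many $t$, there is $\gamma(t)>0$ with

$$Y_{ij}(t)=\gamma(t)\,b_i(p_j(t)),\qquad(i,j)\in P. \tag{11}$$

It remains to let $t\uparrow t_0$. Let $V$ be the span of all $\mu_i(t)$ with $t<t_0$. It is spanned by finitely many of these functionals, whose levels are all at most some $t_1<t_0$. Fix $t_2\in(t_1,t_0)$, and let $t$ range over $(t_2,t_0)$. We use (9) three times.

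a) Applied to the spanning functionals at $x=p_j(t)$, it bounds their positive values on $B_j(t)$. So the $B_j(t)$ are bounded as functionals on $V$.

b) Applied at a maximum point of $f$, together with (2), it bounds $|\mu_i(t)|$ from above.

c) Applied at $x=p_j(t_1)$ with $(i,j)\in P$, together with (8), it bounds $|\mu_i(t)|$ away from zero.

By a) and b), the entries $Y_{ij}(t)$ are bounded above. By c) and (2), they are bounded away from zero. The same is then true of $\gamma(t)$. Any limit point of $Y(t)/\gamma(t)$, as $t\uparrow t_0$ through levels satisfying (11), is the required matrix. ∎

**6. Proof of Theorem 2.** Take $G=[-\tfrac12,\tfrac32]^n$, and read the indices of coordinates modulo $n$.

First let $n\ne3$. Then $2^n\ge n^2$, so we can choose a set $S$ of $n^2$ vertices of the cube $[0,1]^n$. Let $f$ be the minimum of the ratios

$$\frac{x_i}{1+x_{i+1}},\quad \frac{1-x_i}{1+x_{i+1}}\quad(1\le i\le n),\qquad \frac{\sum_i(1-2e_i)(x_i-e_i)-\frac13}{b_e(x)}\quad(e\in S). \tag{12}$$

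The affine functions $b_e$ are taken close to $1$, with all their coefficients algebraically independent over $\mathbb Q$.

The set $C_0$ is the unit cube with the corners $e\in S$ cut off. Each such corner is replaced by $n$ rational, affinely independent vertices $p_{e1},\dots,p_{en}$, where $p_{ej}$ lies on the edge leaving $e$ in the $j$-th direction. Every vertex of $C_0$ is interior to $G$. Exactly $n$ numerators vanish there, and their gradients are independent. The vertices therefore move continuously with $t$ and keep their incidences. By Lemma 2, it suffices to show that no matrix of rank at most $n-1$ satisfies (6) at $t=0$.

Suppose there is one. Write its entries as scalar products of row vectors $\mu\in\mathbb R^{n-1}$ and column vectors $B(p)\in\mathbb R^{n-1}$.

Fix $e\in S$, and let $\mu_i$ be the row vector of the facet $x_i=e_i$. *Any $n-1$ of the vectors $\mu_1,\dots,\mu_n$ are independent.* Otherwise there is a relation $\sum c_i\mu_i=0$ with both zero and nonzero coefficients. By cyclicity, $c_j=0$ and $c_{j-1}\ne0$ for some $j$. The facets $x_i=e_i$, $i\ne j$, meet in an edge of $C_0$. By (6),

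$$\sum_{i\ne j}c_i(1+x_{i+1})=0$$

at both ends of that edge. The ends differ only in the coordinate $x_j$, so $c_{j-1}=0$, a contradiction.

After a change of basis, $n-1$ of the $2n$ row vectors of the facets of the cube are the coordinate vectors. Let $\mathbb L$ be the field generated by the coordinates of the remaining $n+1$. Its transcendence degree is at most $n^2-1$.

The vertex $p_{ej}$ lies on $n-1$ facets of the cube. Hence $B(p_{ej})$ solves a nonsingular linear system with coefficients in $\mathbb L$ and rational right side, and its coordinates lie in $\mathbb L$. If $\mu_e$ is the row vector of the facet that cuts off $e$, then

$$b_e(p_{ej})=\mu_e\cdot B(p_{ej}),\qquad e\in S,\quad 1\le j\le n.$$

The $n^3$ numbers on the left are algebraically independent. The numbers on the right lie in a field of transcendence degree at most

$$(n^2-1)+n^2(n-1)=n^3-1.$$

This is a contradiction.

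For $n=3$, let $f$ be the minimum of the three ratios $x_i/(1+x_{i+1})$ and the function $1-x_1-x_2-x_3$. Now $C_0$ is a tetrahedron, and Lemma 2 applies as before. A matrix satisfying (6) has the form

$$\begin{pmatrix}1&1+\alpha_1&2&1\\1&1&1+\alpha_2&2\\1&2&1&1+\alpha_3\\ \alpha_0&1&1&1\end{pmatrix}.$$

Suppose its rank is at most $2$. A nontrivial relation $(c_1,c_2,c_3)$ among the first three rows satisfies $\sum c_i=0$ and $c_{i-1}+\alpha_ic_i=0$. So no $c_i$ vanishes. A nontrivial relation $(z_1,z_2,z_3)$ among the last three columns satisfies $\sum z_i=0$ and $z_{i+1}+\alpha_iz_i=0$. So $z_i$ is proportional to $1/c_{i-1}$. Thus $\sum c_i=\sum1/c_i=0$. This gives $\sum c_i^2=0$, a contradiction. ∎

**Proof of Theorem 3.** We may assume that $k\ge2$, that $m<k$, and that the first $k$ ratios are the active ones. A form that is exact near $\theta(f(q))$ is also exact near $\theta(t)$ for a rational $t$ sufficiently close to $f(q)$. Fix such a $t$, and let $\mathbb K$ be the field generated by the coefficients of the $u_i^t$. The coefficients of the $b_i$ are algebraically independent over $\mathbb K$.

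By the assumption on the gradients, there is a point $p_0\in\mathbb K^n$ near $q$ with $u_i^t(p_0)=0$ for $i\le k$. Choose a basis $d_1,\dots,d_n$ of $\mathbb K^n$ with $\nabla u_i^t\cdot d_j=\delta_{ij}$ for $i\le k$. Put $p_j=p_0+\eta d_j$, where $\eta>0$ is small and rational.

At each of the points $p_0,\dots,p_n$ we have $f=t$. Moreover, $u_i^t(p_j)=0$ for all $i\le k$ with $i\ne j$. These points can be continued to nearby levels with the same incidences, again because the gradients are independent.

Lemma 2 gives a $k\times(n+1)$ matrix of rank at most $m$ that agrees with $(b_i(p_j))$ outside $k$ entries. The $p_j$ are affinely independent, so the numbers $b_i(p_j)$ are algebraically independent. On the other hand, the entries of a $k\times(n+1)$ matrix of rank at most $m$ generate a field of transcendence degree at most $m(k+n+1-m)$. Hence

$$k(n+1)-k\le m(k+n+1-m),$$

which is (5). The last two assertions follow from (5) and $k\le n$. ∎

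The count in the last proof is of the kind used by Ledermann (⁸) in factor analysis. Transcendence degree was applied to extended formulations in (⁹). The independence argument for (12) is a cyclic version of the familiar fact that no change of the diagonal gives an irreducible tridiagonal matrix corank two; see (¹⁰). That a real $4\times4$ matrix with unspecified diagonal may have no completion of rank two is known from (¹¹).

**7. Proof of Theorem 4.** The vertices of $C_t$ solve linear systems whose coefficients are affine in $t$. Outside a finite set of levels they are therefore given locally by rational functions $p_j(t)$ with fixed incidences. Apply Lemma 2 to the vertices at which some $u_i^t$ vanishes, and fill the other columns with copies. This gives $r(f,t)\ge\kappa(t)$.

The conditions defining $\kappa(t)$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable is $C^1$ outside a finite set (¹²). We exclude finitely many more levels accordingly. Near any remaining level $t_0$, the function $\kappa$ has a constant value $m$, and there are $C^1$ vectors $\mu_i(t),B_j(t)\in\mathbb R^m$ whose products form a positive matrix satisfying (6).

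On a small interval $J=[t_0-2\delta,t_0+2\delta]$ all the products $\mu_i(t)\cdot B_j(s)$, $t,s\in J$, are positive. Replace $\mu_i(t)$ by $e^{At}\mu_i(t)$ and $B_j(s)$ by $e^{-As}B_j(s)$. For large $A$ the products become increasing in $t$, and their values at $t=s$ do not change. After decreasing $\delta$ we have

$$(s-t)\,\mu_i(t)\cdot B_j(s)\le(s-t)\,\mu_i(s)\cdot B_j(s)\le u_i^t(p_j(s)),\qquad t,s\in J. \tag{13}$$

Indeed, for an incident pair $(i,j)$ the second inequality is the identity (8). For any other pair its right side is positive at $t=s=t_0$, where its left side vanishes.

If $s=f(x)\in J$, write $x$ as a convex combination of the $p_j(s)$, and let $B(x)$ be the same combination of the $B_j(s)$. Put $B(x)=\varepsilon B_1(t_0)$ if $f(x)$ lies above $J$, and $B(x)=\varepsilon^{-1}B_1(t_0)$ if it lies below $J$. For small $\varepsilon>0$,

$$(f(x)-t)\,\mu_i(t)\cdot B(x)\le u_i^t(x),\qquad x\in G,\quad|t-t_0|\le\delta. \tag{14}$$

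When $f(x)\in J$, this follows from (13). Above $J$, the right side is at least $\delta\min_G b_i$ and the left side is $O(\varepsilon)$. Below $J$, the left side tends uniformly to $-\infty$ as $\varepsilon\to0$.

Take $\Phi_2=B$ and $\Phi_1=fB$, and let $G_2^*$ be the cone generated by the $\mu_i(t)$, $t\in J$. The generators are bounded, and their products with $B(x)$ are bounded away from zero. So (2) holds.

Let $t_0-\delta<v'<t<t_0+\delta$. Lemma 1, applied to the original form (4), gives $\lambda\in G_1^*$ and weights $w_i\ge0$, not all zero, with

$$\sum_i w_iu_i^t+\lambda(\Phi)\le0\quad\text{on }G.$$

By (14), the multiplier $\mu=\sum_i w_i\mu_i(t)$ satisfies $F(x,\mu,\lambda)\le t$ on $G$. The new form is thus exact near $t_0$, and $r(f,t_0)\le m$. ∎

**Proof of the Corollary.** The polytope $C_t$ is simple, and ratios that are active at a common vertex define distinct adjacent facets. Colour the facets with $n+1$ colours so that adjacent facets differ. For $n=2$ this is elementary, and for $n=3$ it is the four-colour theorem (¹³). Ratios that are nowhere active receive any colour.

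To the colours $1,\dots,n$ assign the coordinate vectors of $\mathbb R^n$ as row vectors, and to the last colour assign $\varepsilon(1,\dots,1)$. At a vertex $p$, the active colours among $1,\dots,n$ prescribe the corresponding coordinates of the column vector $B(p)$. Set its other coordinates equal to $1$. If the last colour is active at $p$, then one coordinate is not prescribed, and we adjust it to satisfy the remaining equation in (6). For small $\varepsilon$ that coordinate is positive. Hence $\kappa(t)\le n$. ∎

**CITED LITERATURE**

1. E. G. Gol'shtein, Dual problems of convex and fractional-convex programming in functional spaces, *Dokl. Akad. Nauk SSSR* (1967).
2. A. Charnes, W. W. Cooper, *Naval Res. Logist. Quart.*, **9**, 181 (1962).
3. S. Schaible, *Z. Operations Res.*, **18**, 187 (1974).
4. J.-P. Crouzeix, J. A. Ferland, S. Schaible, *Math. Programming*, **27**, 342 (1983).
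5. A. I. Barros, J. B. G. Frenk, S. Schaible, S. Zhang, *Math. Programming*, **72**, 147 (1996).
6. G. Braun, S. Pokutta, A. Roy, Strong reductions for extended formulations, arXiv:1512.04932.
7. M. Yannakakis, *J. Comput. System Sci.*, **43**, 441 (1991).
8. W. Ledermann, *Psychometrika*, **2**, 85 (1937).
9. S. Fiorini, T. Rothvoß, H. R. Tiwary, *Discrete Comput. Geom.*, **48**, 658 (2012).
10. M. Fiedler, *Linear Algebra Appl.*, **2**, 191 (1969).
11. D. I. Bernstein, G. Blekherman, R. Sinn, *Linear Algebra Appl.*, **585**, 71 (2020).
12. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge, 1998, Chs. 6, 7.
13. K. Appel, W. Haken, *Every Planar Map Is Four Colorable*, Providence, 1989.
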